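# The Sample–Communication Trade-off of Online Fully Decentralized MARL Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully decentralized multi-agent reinforcement learning (MARL), policy evaluation (PE) asks $N$ agents with a common state trajectory and private rewards to estimate the value function of the team. Hairi, Zhang and Liu asked whether local TD updates can keep both the sample and the communication complexity of this task low. If only the final estimate matters, one averaging phase is known to suffice. A critic, however, is often used while it is being trained. We determine the sample–communication trade-off of this online problem, up to logarithmic factors, for average rewards, $n$ linear features, mixing time $\tau$, and any network of diameter $D$.

With fewer than order $D\min\{n,1/\epsilon\}$ rounds, every protocol needs $\Omega(\tau/\epsilon)$ samples to reach online error $\epsilon$. With $O(Dn\log(1+1/(n\epsilon)))$ rounds, local TD updates and a new publishing rule need only $O(1/\epsilon^2)$ samples, whatever the mixing time and the conditioning of the features. Each message is a single short integer. When the mixing time is unrestricted, both bounds are optimal up to constant factors, even among adaptive protocols with messages of unlimited size.

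## 1 Introduction

**1) Background and Motivation:** In the networked MARL model of Zhang et al. [2], agents maximize the average of rewards that each of them observes privately. The critic of an actor-critic method therefore has to communicate. Early algorithms communicate after every sample [2, 3]. Hairi, Zhang and Liu [1] let each agent make many local TD updates between consensus steps. They obtain $\tilde O(1/\epsilon)$ samples and $\tilde O(1/\sqrt\epsilon)$ rounds, with constants that depend on the mixing time, the features and the network.

Their criterion is the error of the last iterate, and for that criterion there is no trade-off. Linear TD learning on a common trajectory commutes with averaging, so one averaging phase at the end reproduces the centralized result [6]. The reason to communicate earlier is that estimates are needed earlier. An actor consumes a TD error at every step, and the navigation experiments in [1] themselves report an error averaged over the whole run.

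We therefore measure the error along the trajectory. We also keep track of the mixing time, which can be very large in a system of many interacting agents even when the team's value function is simple. For example, suppose that packets arrive i.i.d. in a network that drops none, and that the team reward counts deliveries. The relative value function is then the total backlog, however slowly the channels and node positions mix.

This leaves two questions:

1. *How much communication is needed to keep every critic accurate throughout learning?*
2. *Can communication be exchanged for samples, and are local TD updates optimal for this exchange?*

**2) Technical Challenges:**

- *No stationarity.* The run may end long before the chain mixes, so the TD update cannot be compared with its stationary mean.
- *Agent drift.* Individual value functions can be huge even when the team's is small. We cannot rely on the local parameters being close to each other.
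- *Hidden errors.* No agent sees the team's TD error, so none can tell that the shared critic has become inaccurate.
- *Adaptive protocols.* A lower bound must allow agents to choose when to speak and to convey information by silence.

**3) Main Results and Contribution:** Our error measure is the online form of the Dirichlet error, which is the error that the critic passes to the actor (Definition 2). The guarantees allow a constant multiple of the linear approximation error. Put
$$L^\star=Dn\log\Big(1+\frac1{n\epsilon}\Big).$$

- We give a local TD algorithm that uses $O(1/\epsilon^2)$ samples and $O(L^\star)$ rounds, with messages of $O(\log(N/\epsilon))$ bits. It uses no projection, and its guarantee involves neither a mixing time nor a condition number.
- We prove matching lower bounds on every network. When the mixing time is unrestricted, every protocol needs $\Omega(1/\epsilon^2)$ samples and $\Omega(L^\star)$ rounds.
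- We show that the trade-off has a threshold. With $O(1/\epsilon^2+\tau\log(1/\epsilon)/\epsilon)$ samples, $O(D\log(1/\epsilon))$ rounds suffice. With fewer than order $\tau/\epsilon$ samples, $\Omega(D\min\{n,1/\epsilon\})$ rounds are necessary.
- We show that periodic communication, as proposed in [1], is optimal among schedules fixed in advance when the mixing time is unrestricted. It takes $\Theta(D/\epsilon)$ rounds, which for fixed $n$ is exponentially more than $L^\star$.

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the algorithms, Section 5 the results, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

**1) Multi-agent policy evaluation:** Finite-time bounds for consensus-based TD learning begin with [3]. Batching [4, 5] and local updates [1] reduce the number of rounds. Lin et al. [7] shorten the messages but communicate at every step. Liu and Olshevsky [6] showed that one-shot averaging suffices for the final estimate, and we use their observation that averaging commutes with TD learning. These works give upper bounds only. Salgia and Chi [8] establish a sample–communication trade-off for federated Q-learning, where agents pool independent samples. In our model all agents see the same trajectory. To our knowledge, the online trade-off in this model has not been determined before.

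**2) Single-agent policy evaluation:** Linear average-reward TD learning is due to Tsitsiklis and Van Roy [9]. The finite-time bounds of [10, 11] depend on mixing and conditioning. Ollivier [12] and Liu and Olshevsky [13] identified the Dirichlet seminorm as the natural error of TD learning. Lee and Orabona [14] prove conditioning-free rates for unprojected discounted TD(0), once the horizon is large in terms of the mixing rate. Our Lemma 1 uses the identity behind [12, 13] along a single path. Schapire and Warmuth [15] gave a pathwise analysis of a discounted variant of TD.

**3) Linear learning with few updates:** Counting updates by doublings of a determinant comes from Abbasi-Yadkori et al. [16]. Wang et al. [17] use it to trigger exchanges of Gram matrices in distributed bandits; see [18] for logarithmic communication in federated linear RL. Our publishing rule uses this count and the standard energy identity of recursive least squares [19]. The new step is to transmit only one generalized eigendirection, in a way that leaves the error on all untransmitted data unchanged. Our lower bound places the rewards far from one agent, as is usual in decentralized optimization [20]. Its geometrically growing features are in the spirit of lower bounds on policy switches in linear bandits [21].

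## 3 Online Policy Evaluation in Multi-Agent Reinforcement Learning

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. A bar denotes an average over the agents.

### 3.1 System Model

There are $N\ge2$ agents on a known connected undirected graph of diameter $D$. They follow a fixed joint policy in an MDP with a finite state space $\mathcal S$ and an arbitrary initial distribution. At step $t=0,\dots,T-1$, the state moves from $s_t$ to $s_{t+1}$. Every agent sees the states, and agent $i$ also sees its own action and its own reward $r^i_{t+1}$, which may be random. The team reward is $\bar r_{t+1}$.

Let $\mathcal F_t$ be the history of the system before step $t$. The average reward $J$ and the relative value function $h$ satisfy
$$\mathbb E[\bar r_{t+1}+h(s_{t+1})\mid\mathcal F_t]=J+h(s_t).\tag{1}$$

**Definition 1 (Protocol).** Each step is preceded by a fixed but arbitrarily large number of communication slots. In a slot, each agent may send any messages to its neighbors or stay silent, depending on its own history and on private or shared randomness. A slot counts as a *round* if some agent sends a message. After the slots preceding step $t$, agent $i$ commits to an estimate $V^i_t:\mathcal S\to\mathbb R$.

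**Definition 2 (Online error).**
$$\mathrm{Err}=\max_i\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\big(V^i_t(s_{t+1})-V^i_t(s_t)-h(s_{t+1})+h(s_t)\big)^2\Big].$$

The quantity being squared is the change in the TD error caused by using $V^i_t$ in place of $h$. If the policy scores have norm at most one, the critic therefore perturbs the average policy-gradient sample by at most $\sqrt{\mathrm{Err}}$ in $L^2$.

### 3.2 Technical Assumptions

**Assumption 1.** The chain $(s_t)$ is irreducible and aperiodic.

**Assumption 2.** Rewards satisfy $|r^i_t|\le1$. The common features $\phi(s)\in\mathbb R^n$ satisfy $\|\phi(s)\|\le1$. Equation (1) has a solution with $|h|\le1$.

Define the approximation error
$$\zeta=\min_{u,h}\frac1T\sum_{t=0}^{T}\mathbb E\big[(\phi(s_t)^\top u-h(s_t))^2\big],\tag{2}$$
where $\|u\|\le1$ and $h$ ranges over the solutions of (1) with $|h|\le1$.

The unit bounds fix the scale. If the rewards, $h$ and $u$ are instead bounded by $B$, rescaling the rewards replaces $\epsilon$ by $\epsilon/B^2$. We assume nothing about the rank of the features or about the value functions of individual agents.

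Let $d(t)$ be the worst-case total variation distance from stationarity after $t$ steps, and let $t_{\rm mix}=\min\{t:d(t)\le1/4\}$. The function $d$ is nonincreasing and $d(jt_{\rm mix})\le2^{-j}$ [22, Chapter 4].

For an integer $\tau$, or $\tau=\infty$, let $\mathcal M(n,\tau)$ be the class of instances that satisfy Assumptions 1–2 and have $n$ features and $t_{\rm mix}\le\tau$. For $\kappa\ge1$, a protocol is *$(\kappa,\epsilon)$-accurate* on this class if
$$\mathrm{Err}\le\kappa\zeta+\epsilon$$
on every instance. Its sample complexity is $T$. Its communication complexity $L$ is the supremum over the class of the expected number of rounds.

## 4 Local TD Updates with a Published Critic

Write $\phi_t=\phi(s_t)$ and $z_t=\phi_{t+1}-\phi_t$, so that $\|z_t\|\le2$. The algorithms have one parameter, an integer $\lambda$ with
$$64\sqrt T\le\lambda\le T.\tag{3}$$

Starting from $w^i_0=0$ and $\mu^i_0=0$, each agent runs TD(0) on its own rewards:
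$$w^i_{t+1}=w^i_t+\frac1\lambda\big(r^i_{t+1}-\mu^i_t+z_t^\top w^i_t\big)\phi_t,\qquad \mu^i_{t+1}=\mu^i_t+\frac{r^i_{t+1}-\mu^i_t}{t+1}.\tag{4}$$
By linearity, $(\bar w_t,\bar\mu_t)$ follows (4) with the team reward.

The agents never use $w^i_t$ as their critic, which makes agent drift harmless. They use $V^i_t(s)=\phi(s)^\top\theta_t$, where $\theta_t$ is a common *published* parameter. It starts at zero and changes only after an *averaging operation*. Such an operation sums values up a breadth-first spanning tree and broadcasts the result, which takes at most $2D$ rounds.

Our main publishing rule maintains two matrices that every agent can compute from the states. The matrix $G$ records the information already transmitted, and $R$ records the information not yet transmitted. When $R$ exceeds $G$ in some direction, the agents transmit that direction.

**Algorithm 1 (Event-triggered publishing).** Initialize $G=\lambda I$, $R=0$, $\theta=0$, and $b^i=0\in\mathbb R^n$. For $t=0,\dots,T-1$, each agent $i$ does the following.

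1. Use $\theta_t=\theta$, observe the transition, and set $y^i_t=z_t^\top w^i_t$.
2. Perform the local update (4). Set $R\leftarrow R+z_tz_t^\top$ and $b^i\leftarrow b^i+y^i_tz_t$.
3. While the largest eigenvalue $\gamma$ of $G^{-1}R$ exceeds $1$:
   - Choose, by a common rule, $p$ with $Rp=\gamma Gp$ and $p^\top Rp=1$. Put $c=Rp$.
   - Compute $m^i=p^\top b^i$ and round it to the nearest multiple of $\lambda/\sqrt T$. Obtain the average $\hat m$ of the rounded values by one averaging operation.
   - Using the unrounded $m^i$, update
$$\theta\leftarrow\theta+\frac{\gamma}{1+\gamma}(\hat m-c^\top\theta)p,\quad G\leftarrow G+cc^\top,\quad R\leftarrow R-cc^\top,\quad b^i\leftarrow b^i-m^ic.$$

We also analyze two simpler rules, which average whole vectors.

**Periodic publishing.** At times $t=\lambda,2\lambda,\dots$, publish $\bar w_t$. This is the scheme of [1] with exact averaging, a running mean for $\mu^i$, and the last consensus value used as the critic.

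**Geometric publishing.** For $j\ge1$, at time $(2^j+1)\lambda$, publish the mean of $\bar w_k$ over $2^{j-1}\lambda\le k<2^j\lambda$.

## 5 Complexity Analysis of Online MARL-PE

Fix a minimizing pair $(u,h)$ in (2), and put
$$v_t=\bar w_t-u,\qquad Q=T\zeta+\lambda.$$

### 5.1 Supporting Lemmas

The error has two sources: the average iterate, and the difference between that iterate and the published critic. The first lemma bounds the former without using mixing.

**Lemma 1.** *Under Assumptions 1–2 and (3),*
$$\sum_{t<T}\mathbb E(z_t^\top v_t)^2\le24Q,\qquad\max_{t\le T}\mathbb E\|v_t\|^2\le20Q/\lambda.$$
*Moreover, $\|w^i_t\|\le7T/\lambda$ on every trajectory, for all $i$ and $t\le T$.*

The second lemma is deterministic. It shows that a few scalar averages preserve online accuracy up to a constant factor.

**Lemma 2.** *Let $\lambda\ge4$ and $\|u\|\le1$. Run Algorithm 1 on any trajectory, with arbitrary real numbers in place of $y^i_t$. The number of averaging operations is at most*
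$$\log_2\det\Big(I+\frac1\lambda\sum_{t<T}z_tz_t^\top\Big)\le n\log_2\Big(1+\frac{4T}{n\lambda}\Big).\tag{5}$$
*Each scalar $m^i$ satisfies $(m^i)^2\le\sum_{t<T}(y^i_t)^2$, and*
$$\sum_{t<T}\big(z_t^\top(\theta_t-u)\big)^2\le30\lambda+16\sum_{t<T}(\bar y_t-z_t^\top u)^2.\tag{6}$$

Since the numbers $y^i_t$ are arbitrary, the same rule can be combined with any local learner that is linear in the rewards. The third lemma shows that the average iterate stays useful for $\lambda$ steps.

**Lemma 3.** *Under Assumptions 1–2 and (3), let $k(t)$ be deterministic with $\max\{0,t-\lambda\}\le k(t)\le t$. Then*
$$\sum_{t<T}\mathbb E(z_t^\top v_{k(t)})^2\le360Q.$$

The last lemma supplies the hard instances.

**Lemma 4.** *Let $k\le n$ and $M$ be positive integers and let $q\ge2$. Let $\ell$ be a positive multiple of $2M$ with $4k\ell\le T$. On every network there is a family of instances in $\mathcal M(n,5\ell)$ with*
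$$\zeta\le\frac{q^{2-2M}}{16k(q-1)^2},\qquad\text{and }\zeta=0\text{ if }M=1,$$
*that has the following property. A protocol using at most $DMk/32$ expected rounds on every member has, on some member,*
$$\mathrm{Err}\ge\frac{\ell\,q^{2-2M}}{128\,T}.$$

### 5.2 Main Results

**Theorem 1 (Upper bounds).** *There is a universal constant $C$ with the following property. Let $0<\epsilon\le1/2$, $T\ge C/\epsilon^2$ and $\lambda=\lfloor\epsilon T/2000\rfloor$.*

*(a) Algorithm 1 is $(2000,\epsilon)$-accurate on $\mathcal M(n,\infty)$. On every trajectory it uses $O(L^\star)$ rounds, and each message is one integer of $O(\log(N/\epsilon))$ bits.*

*(b) Periodic publishing is $(2000,\epsilon)$-accurate on $\mathcal M(n,\infty)$ and uses $O(D/\epsilon)$ rounds.*

*(c) If also $T\ge C\tau\log(1/\epsilon)/\epsilon$, geometric publishing is $(2000,\epsilon)$-accurate on $\mathcal M(n,\tau)$ and uses $O(D\log(1/\epsilon))$ rounds.*

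**Theorem 2 (Lower bounds).** *There is a universal constant $c_0>0$ with the following property. Fix any network, let $0<\epsilon\le1/520$, and consider a protocol that is $(\kappa,\epsilon)$-accurate on $\mathcal M(n,\tau)$.*

*(a) If $\tau\ge5$ and $n\tau\ge1/\epsilon$, then $T>1/(128\epsilon^2)$.*

*(b) If $1/\epsilon\le T\le\tau/(650\epsilon)$, then $L\ge c_0D\min\{n,1/\epsilon\}$.*

*(c) If the hypothesis of (b) holds and $T\le n\tau/2$, then $L\ge c_0L^\star/\log(2\kappa)$.*

*(d) Let $\tau=\infty$ and $T\ge1/\epsilon$. If communication is confined to a set of slots fixed independently of the instance, that set has at least $c_0D/\epsilon$ elements, even when $n=1$.*

*Parts (a), (b) and (d) need accuracy only on instances with $\zeta=0$.*

Together, the two theorems give the trade-off.

**Corollary 1.** *Let $\kappa=2000$, $\epsilon\le1/520$, $\tau\ge5$ and $n\tau\ge1/\epsilon$. For suitable universal constants $C$ and $c_1$:*

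1. *With a budget of at least $CL^\star$ rounds, the optimal sample complexity is $\Theta(1/\epsilon^2)$.*
2. *With a budget between $CD\log(1/\epsilon)$ and $c_1D\min\{n,1/\epsilon\}$ rounds and finite $\tau$, the optimal sample complexity is $\Omega(1/\epsilon^2+\tau/\epsilon)$ and $O(1/\epsilon^2+\tau\log(1/\epsilon)/\epsilon)$.*
3. *For $\tau=\infty$ and every $T\ge C/\epsilon^2$, the optimal communication complexity is $\Theta(L^\star)$.*

### 5.3 Discussion

**1) Comparison with local TD and batching:** The bounds in [1, 5] concern the final distance to the TD fixed point, with instance-dependent constants. Ours concern the whole run and are uniform over a class of instances. This is why the exponents of $\epsilon$ differ. Theorem 2(a) shows that $1/\epsilon^2$ is unavoidable in the uniform setting. Theorem 2 also covers batching, gradient tracking and variance reduction, so none of them can improve the order of the bounds in Theorem 1(a).

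**2) Comparison with one-shot averaging:** One-shot averaging transmits $n$ numbers and gives an estimate only at the end. Algorithm 1 averages $O(n\log(1+1/(n\epsilon)))$ numbers over the entire run. Online accuracy thus costs at most a logarithmic factor more numbers. Under slow mixing, those numbers must be spread over as many separate occasions, up to a constant factor.

**3) Scope:** The case $n\tau<1/\epsilon$, where faster sample rates are not ruled out, lies outside Corollary 1. For finite $\tau$, logarithmic gaps remain in the position of the threshold and in the number of rounds. Algorithm 1 stores two $n\times n$ matrices, whereas the other two rules need $O(n)$ memory. We have not optimized the constants.

**Table 1.** Complexities for online error $\epsilon$, up to constant factors and under the hypotheses of Theorems 1–2.

| Approach | Samples | Rounds | Message |
|---|---|---|---|
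| Periodic publishing | $1/\epsilon^2$ | $D/\epsilon$ | $n$ numbers |
| Geometric publishing | $1/\epsilon^2+\tau\log(1/\epsilon)/\epsilon$ | $D\log(1/\epsilon)$ | $n$ numbers |
| Algorithm 1 | $1/\epsilon^2$ | $L^\star$ | one integer |
| Lower bound, $\tau=\infty$ | $1/\epsilon^2$ | $L^\star$ | unlimited |
| Lower bound, few rounds | $1/\epsilon^2+\tau/\epsilon$ | below $c_1D\min\{n,1/\epsilon\}$ | unlimited |

## 6 Conclusion

In online decentralized policy evaluation, the agents must either collect order $\tau/\epsilon$ samples or communicate for order $D\min\{n,1/\epsilon\}$ rounds. Local TD updates attain both ends of this trade-off up to logarithmic factors. When the mixing time is unrestricted, they attain the optimal sample and communication complexities together, up to constants, with one integer per message. We leave open the corresponding trade-off when the policy changes during the run.

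## Appendix A: Proofs of the Upper Bounds

Throughout, let $\beta=1/\lambda$ and
$$a_t=\phi_t^\top u-h(s_t),\qquad A=\sum_{t=0}^T\mathbb Ea_t^2=T\zeta.$$
Then $\sum_{t<T}\mathbb E(a_{t+1}-a_t)^2\le4A$. The error of a published critic at step $t$ is $z_t^\top(\theta_t-u)+a_{t+1}-a_t$. Hence
$$T\cdot\mathrm{Err}\le2\sum_{t<T}\mathbb E\big(z_t^\top(\theta_t-u)\big)^2+8Q.\tag{7}$$

### A.1 Proof of Lemma 1

*A pathwise inequality.* Define
$$X_t=\phi_t^\top\bar w_t-h(s_t),\qquad Y_t=\phi_{t+1}^\top\bar w_t-h(s_{t+1}),\qquad e_t=Y_t-X_t,$$
$$f_t=\bar r_{t+1}-\bar\mu_t+h(s_{t+1})-h(s_t),\qquad\rho_t=2+\|v_t\|.$$
The TD error is $\delta_t=f_t+e_t$, and $v_{t+1}=v_t+\beta\delta_t\phi_t$. We have $|X_t|,|Y_t|\le\rho_t$ and $|\delta_t|\le2+2\|\bar w_t\|\le2\rho_t$.

Since $\phi_t^\top v_t=X_t-a_t$,
$$2e_t\phi_t^\top v_t=Y_t^2-X_t^2-e_t^2-2e_ta_t\le Y_t^2-X_t^2-\tfrac12e_t^2+2a_t^2.$$
Also $X_{t+1}=Y_t+\beta\delta_t\phi_{t+1}^\top\phi_t$, so $Y_t^2\le X_{t+1}^2+4\beta\rho_t^2$. Expanding $\|v_{t+1}\|^2$ gives
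$$\|v_{t+1}\|^2-\beta X_{t+1}^2\le\|v_t\|^2-\beta X_t^2-\tfrac\beta2e_t^2+2\beta a_t^2+2\beta f_t\phi_t^\top v_t+8\beta^2\rho_t^2.\tag{8}$$
This derivation uses only the unit bounds on the rewards, the features, $u$ and $h$. It does not use (1).

*The forcing term.* Write $f_t=\xi_t+\omega_t$, where
$$\xi_t=\bar r_{t+1}-J+h(s_{t+1})-h(s_t),\qquad\omega_t=J-\bar\mu_t.$$
By (1), $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Since $|\bar r_{t+1}+h(s_{t+1})|\le2$, we also have $\mathbb E[\xi_t^2\mid\mathcal F_t]\le4$. For $t\ge1$,
$$t\omega_t=h(s_t)-h(s_0)-\sum_{j<t}\xi_j,$$
so $(\mathbb E\omega_t^2)^{1/2}\le4/\sqrt t$. Together with $|\omega_0|\le1$ and $|\omega_t|\le2$, this yields
$$\sum_{t<T}(\mathbb E\omega_t^2)^{1/2}\le8\sqrt T,\qquad\sum_{t<T}\mathbb E\omega_t^2\le16\sqrt T.\tag{9}$$

*Summation.* Let $H=\max_{t\le T}\mathbb E\rho_t^2$, which is finite and at least $4$. Sum (8) up to any $t\le T$ and take expectations. The terms in $\xi_j$ vanish because $\phi_j^\top v_j$ is $\mathcal F_j$-measurable. By Cauchy–Schwarz and (9),
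$$\mathbb E\|v_t\|^2+\frac\beta2\sum_{j<t}\mathbb Ee_j^2\le1+2\beta A+\beta H+16\beta\sqrt{TH}+8\beta^2TH\le1+2\beta A+\frac H4.\tag{10}$$
The last step uses $\beta\sqrt T\le1/64$ and $\sqrt H\le H/2$.

Since $\rho_t^2\le8+2\|v_t\|^2$, inequality (10) gives $H\le10+4\beta A+H/2$. Thus $H\le20+8\beta A\le20Q/\lambda$, which is the second claim. Substituting in (10),
$$\sum_{t<T}\mathbb Ee_t^2\le12\lambda+8A.\tag{11}$$
The first claim follows from $z_t^\top v_t=e_t-(a_{t+1}-a_t)$.

*Individual iterates.* Apply (8) to the recursion of agent $i$, with $u=0$ and $h=0$. Then $a_t=0$ and $|f_t|\le2$. For $W=\max_{t\le T}\|w^i_t\|$, summation gives
$$W^2\le\beta W^2+4\beta TW+8\beta^2T(2+W)^2.$$
If $W\ge2$, this implies $(1-\frac1{64}-\frac1{128})W\le4\beta T$. Hence $W\le2+5T/\lambda\le7T/\lambda$. ∎

### A.2 Proof of Lemma 2

Call one pass of the while loop an *event*. Primes denote values just after an event. At each event,
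$$c^\top p=1,\qquad Gp=c/\gamma,\qquad c^\top G^{-1}c=\gamma,\qquad R'p=0.\tag{12}$$

*Step 1: messages do not amplify residuals.* Let $\nu_t=\bar y_t-z_t^\top u$ and $g=\bar b-Ru$. At an event, put
$$\eta=p^\top g=\bar m-c^\top u.$$
Let $\chi$ be the sum of $\nu_t^2$ over the steps so far, minus the sum of $\eta^2$ over the events so far. Consider
$$S=\begin{pmatrix}R&g\\g^\top&\chi\end{pmatrix},$$
which starts at zero. A step adds $(z_t,\nu_t)(z_t,\nu_t)^\top$ to $S$. An event subtracts $(c,\eta)(c,\eta)^\top=S\tilde p\tilde p^\top S$, where $\tilde p=(p,0)$ satisfies $\tilde p^\top S\tilde p=1$. By Cauchy–Schwarz for the form $S$, this subtraction preserves positive semidefiniteness. Therefore $R\succeq0$ at all times, and
$$\sum_{\rm events}\eta^2\le\sum_{t<T}\nu_t^2.\tag{13}$$
The same argument with $u=0$, applied to $y^i_t$ and $b^i$, gives the stated bound on $m^i$.

*Step 2: the number of events.* By (12), each event multiplies $\det G$ by $1+\gamma>2$. Events leave $G+R$ unchanged, so $G\preceq\lambda I+\sum_{t<T}z_tz_t^\top$. This shows that every loop terminates and proves the first bound in (5). The second follows from the AM–GM inequality for the eigenvalues. In particular, there are at most $6T/\lambda$ events.

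Before each step, $R\preceq G$ and $z_tz_t^\top\preceq4I\preceq G$. Events only decrease $R$ and increase $G$. Hence $\gamma\le2$ at every event.

Put $\hat\eta=\hat m-c^\top u$. Rounding gives $|\hat\eta-\eta|\le\lambda/(2\sqrt T)$. By (13) and the count of events,
$$\sum_{\rm events}\hat\eta^2\le2\sum_{t<T}\nu_t^2+3\lambda.\tag{14}$$

*Step 3: two identities.* Let $\psi=\theta-u$. At an event, put $x=c^\top\psi$ and $\iota=\hat\eta-x$, so that $\psi'=\psi+\frac\gamma{1+\gamma}\iota p$.

Step $t$ increases $\psi^\top R\psi$ by $(z_t^\top(\theta_t-u))^2$. An event decreases it by exactly $x^2$, because $R'p=0$ implies $\psi'^\top R'\psi'=\psi^\top R'\psi$. Consequently,
$$\sum_{t<T}\big(z_t^\top(\theta_t-u)\big)^2=\sum_{\rm events}x^2+(\psi^\top R\psi)_{\rm final}.\tag{15}$$

Next, expanding with (12) gives
$$\psi'^\top G'\psi'=\psi^\top G\psi+x^2+2x\iota+\frac\gamma{1+\gamma}\iota^2=\psi^\top G\psi+\hat\eta^2-\frac{\iota^2}{1+\gamma}.$$
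Initially $\psi^\top G\psi=\lambda\|u\|^2\le\lambda$. Since $\gamma\le2$,
$$(\psi^\top G\psi)_{\rm final}+\frac13\sum_{\rm events}\iota^2\le\lambda+\sum_{\rm events}\hat\eta^2.\tag{16}$$

We have $R\preceq G$ at the end, and $x^2\le2\hat\eta^2+2\iota^2$ at each event. By (16), the right side of (15) is therefore at most $6\lambda+8\sum\hat\eta^2$. Inequality (14) now gives (6). ∎

### A.3 Proof of Lemma 3

In the notation of A.1,
$$v_t-v_{k(t)}=\beta\sum_{j=k(t)}^{t-1}(\xi_j+\omega_j+e_j)\phi_j.$$
The vectors $\xi_j\phi_j$ are martingale differences. Using their orthogonality, and Cauchy–Schwarz for the other two sums,
$$\mathbb E\|v_t-v_{k(t)}\|^2\le\frac3\lambda\Big(4+\sum_{j=k(t)}^{t-1}\mathbb E(\omega_j^2+e_j^2)\Big).$$
Each index $j$ occurs for at most $\lambda$ values of $t$. By (3), (9) and (11),
$$\sum_{t<T}\mathbb E\|v_t-v_{k(t)}\|^2\le3\Big(\frac{4T}\lambda+16\sqrt T+12Q\Big)\le39Q.$$
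Finally, $(z_t^\top v_{k(t)})^2\le2(z_t^\top v_t)^2+8\|v_t-v_{k(t)}\|^2$. With Lemma 1, the total is at most $48Q+312Q=360Q$. ∎

### A.4 Proof of Theorem 1

For $C$ large enough, (3) holds and $2000/\epsilon\le T/\lambda\le4000/\epsilon$. For accuracy it suffices to show that $T\cdot\mathrm{Err}\le2000Q$.

**(a)** In Algorithm 1, $\bar y_t-z_t^\top u=z_t^\top v_t$. By Lemmas 1 and 2, the sum in (7) is at most $30\lambda+384Q\le414Q$. Hence $T\cdot\mathrm{Err}\le836Q$.

By (5), the number of rounds is at most $2Dn\log_2(1+16000/(n\epsilon))=O(L^\star)$.

The same lemmas give $|y^i_t|\le14T/\lambda$ and $|m^i|\le14T^{3/2}/\lambda$. In units of $\lambda/\sqrt T$, each rounded value is thus an integer of magnitude at most $15(T/\lambda)^2$. Every message is a sum of at most $N$ such integers, so it has $O(\log(N/\epsilon))$ bits.

**(b)** Apply Lemma 3 with $k(t)=\lambda\lfloor t/\lambda\rfloor$. Then (7) gives $T\cdot\mathrm{Err}\le728Q$. There are at most $T/\lambda$ averaging operations.

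**(c)** For $C$ large enough, $\lambda\ge\tau\lceil\log_2(T/\lambda)\rceil$, so $d(\lambda)\le\lambda/T$. Let $F(v)$ be the stationary expectation of $(z^\top v)^2$, which is a convex function of $v$. If $v$ is $\mathcal F_k$-measurable and $t\ge k+\lambda$, then
$$\big|\mathbb E[(z_t^\top v)^2\mid\mathcal F_k]-F(v)\big|\le\frac{4\lambda}T\|v\|^2.\tag{17}$$
When $v$ is one of the $v_k$, or a mean of them, Lemma 1 bounds the expectation of the right side by $80Q/T$. Lemma 3 with $k(t)=\max\{0,t-\lambda\}$ therefore gives
$$\sum_{k<T-\lambda}\mathbb EF(v_k)\le440Q.$$

The $j$-th published value is a mean of $2^{j-1}\lambda$ iterates. It is used for at most twice that many steps, all at least $\lambda$ steps later. The averaging windows are disjoint and lie in $[0,T-\lambda)$. The first $3\lambda$ steps use $\theta_t=0$ and contribute at most $12\lambda$ to the sum in (7).

By (17) and convexity, that sum is at most $12\lambda+2\cdot440Q+80Q\le972Q$. Hence $T\cdot\mathrm{Err}\le1952Q$. There are at most $\log_2(T/\lambda)$ averaging operations. ∎

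## Appendix B: Proofs of the Lower Bounds

In all instances below, each agent has a single action. Unused feature coordinates are zero.

### B.1 Proof of Lemma 4

*Placing the rewards.* Let $\Delta=\lceil D/2\rceil$, and take two agents at distance $D$. Every agent is at distance at least $\Delta$ from one of them. Hence there are an agent $o$ and a set $U$ of at least $N/2$ agents, all at distance at least $\Delta$ from $o$.

Given a team reward function with $|\bar r|\le1/2$, give each agent in $U$ the reward $N\bar r/|U|$, and give all other agents zero.

*The chain.* There are a hub and $k$ tracks. Track $j$ consists of the states $(j,0),\dots,(j,\ell-1)$. The chain starts at the hub. From the hub it stays with probability $1-1/\ell$, and otherwise enters a uniformly random track. It traverses the track deterministically and returns to the hub.

The chain is irreducible and aperiodic. From any state, it is at the hub after $\ell$ steps with probability at least $(1-1/\ell)^\ell\ge1/4$. Coupling gives $d(5\ell)\le(3/4)^5<1/4$.

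*Features and values.* Split each track into $M$ consecutive stages of even length $\ell/M$. An instance is specified by signs $\sigma\in\{\pm1\}^{k\times M}$. At the hub and at even positions, set $\phi=0$ and $h=0$. At odd positions in stage $g$ of track $j$, set
$$\phi=q^{g-M}\mathbf e_j,\qquad h=\frac{q^{g-M}}{4\sqrt k}\sum_{f=1}^{g}\sigma_{j,f}\,q^{1-f},$$
where $\mathbf e_j$ is the $j$-th unit vector.

Define $\bar r(s)=h(s)-\mathbb E[h(s_1)\mid s_0=s]$. Then (1) holds with $J=0$. Since $|h|\le1/2$ and every transition has an endpoint where $h=0$, we have $|\bar r|\le1/2$. The hub has reward zero. The rewards in stage $g$ of track $j$ depend only on $\sigma_{j,1},\dots,\sigma_{j,g}$.

Put
$$\alpha=\frac{q^{1-M}}{4\sqrt k},\qquad u_j=\frac1{4\sqrt k}\sum_{f=1}^M\sigma_{j,f}\,q^{1-f}.$$
Then $\|u\|\le1/2$ and $|\phi^\top u-h|\le\alpha/(q-1)$. The difference vanishes at the hub, and it vanishes everywhere if $M=1$. This proves the claims about $\zeta$.

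*Many tracks are traversed.* A stay at the hub followed by a traversal takes $2\ell$ steps on average. Since $T\ge4k\ell$, Markov's inequality shows that $k$ traversals finish by time $T$ with probability at least $1/2$.

The track labels are independent of the durations, and $k$ uniform labels take at least $k/2$ distinct values in expectation. So the expected number of distinct completed tracks is at least $k/4$.

*Each stage needs its own rounds.* Draw $\sigma$ uniformly. Condition on the state path and on the protocol's randomness, which are independent of $\sigma$.

For a completed track $j$ and a stage $g$, let $I_{j,g}$ be the set of $\ell/M$ steps spent in that stage during the first traversal. These sets are disjoint. Let $L_{j,g}(\sigma)$ count the rounds in the slots that immediately precede the steps of $I_{j,g}$. Let $\sigma'$ be $\sigma$ with $\sigma_{j,g}$ flipped.

The executions for $\sigma$ and $\sigma'$ coincide until the first reward of $I_{j,g}$. After that, only agents in $U$ can receive different rewards. An agent with the same history in both executions sends the same messages in both. Thus the set of agents with different histories spreads from $U$ by at most one hop per slot. It does not spread in a slot that is silent in both executions.

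It follows that if $L_{j,g}(\sigma)+L_{j,g}(\sigma')<\Delta$, agent $o$ uses the same estimates in both executions throughout $I_{j,g}$.

At every step of $I_{j,g}$, the two true increments of $h$ differ by $2\alpha$. A common estimate therefore has squared errors that sum to at least $2\alpha^2$. By symmetry and Markov's inequality, the total squared error of agent $o$ on $I_{j,g}$, averaged over $\sigma$, is at least
$$\frac{\ell\alpha^2}M\Big(1-\frac{2\,\mathbb E_\sigma L_{j,g}}\Delta\Big).$$

Sum over the stages of the completed tracks and remove the conditioning. The expected number of rounds is at most $DMk/32\le\Delta Mk/16$. Hence the average of $T\cdot\mathrm{Err}$ over $\sigma$ is at least
$$\frac{\ell\alpha^2}M\Big(\frac{Mk}4-\frac{Mk}8\Big)=\frac{\ell\,q^{2-2M}}{128}.\qquad∎$$

### B.2 Proof of Theorem 2

**(a)** We may take $\tau$ finite. Suppose that $T\le1/(128\epsilon^2)$. Let $k=\lceil1/(2\epsilon\tau)\rceil$ and $p=4\epsilon k$. Then $k\le n$ and $2/\tau\le p\le1/2$.

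The states are pairs $(j,x)\in\{1,\dots,k\}\times\{\pm1\}$, and $s_0$ is uniform. At each step the state is redrawn uniformly with probability $p$ and otherwise stays. Thus $d(\tau)\le e^{-p\tau}<1/4$.

For $\sigma\in\{\pm1\}^k$, let $u=\sigma/\sqrt k$, $\phi(j,x)=x\mathbf e_j$ and $h=\phi^\top u$. All agents receive the same reward, an independent $\pm1$ variable with mean $ph(s_t)$. Then (1) holds with $J=0$, and $\zeta=0$.

For $0\le\vartheta\le1/2$, the relative entropy between $\pm1$ variables with means $\vartheta$ and $-\vartheta$ is $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2$. By the chain rule, flipping $\sigma_j$ changes the law of all observations by relative entropy at most
$$\frac Tk\cdot\frac{4p^2}k=64T\epsilon^2\le\frac12.$$
By Pinsker's inequality, the two laws are within total variation distance $1/2$.

Given an estimate $V=V^i_t$, put $\hat u_j=(V(j,1)-V(j,-1))/2$. We have
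$$(\hat u_j-k^{-1/2})^2+(\hat u_j+k^{-1/2})^2\ge2/k.$$
Integrating over the common part of the two laws gives $\mathbb E(\hat u_j-u_j)^2\ge1/(2k)$ for uniform $\sigma$.

For any number $y$, the mean of $(V(j,x)-h(j,x)-y)^2$ over $x=\pm1$ is at least $(\hat u_j-u_j)^2$. Take $y=V(s_t)-h(s_t)$ and count only the steps at which the state is redrawn. The expected error at each step is then at least
$$\frac pk\sum_{j=1}^k\mathbb E(\hat u_j-u_j)^2\ge\frac p{2k}=2\epsilon.$$
This contradicts accuracy.

**(b)** Since $\epsilon T\ge1$, there is an even integer $\ell$ with $128\epsilon T<\ell\le130\epsilon T$. Take $M=1$, $q=2$ and $k=\min\{n,\lfloor1/(520\epsilon)\rfloor\}$. Then $4k\ell\le T$ and $5\ell\le\tau$.

If $L\le Dk/32$, Lemma 4 gives an instance with $\zeta=0$ and $\mathrm{Err}>\epsilon$. Hence $L>Dk/32$, and $k\ge\min\{n,1/\epsilon\}/1040$.

**(c)** Let $x=1/(n\epsilon)$. If $x\le2048$, then $n\log(1+x)\le8\min\{n,1/\epsilon\}$, and (b) applies.

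Otherwise, put $q=1+\sqrt{128\kappa}>12$, and let $M\ge1$ be the largest integer with $q^{2M-2}<x/2048$. Then
$$1+x\le4096\,q^{2M}\le q^{6M},\qquad\text{so}\qquad M\ge\frac{\log(1+x)}{6\log q}.$$
Also $M\le q^{2M-2}<T/(2048n)$. Take $k=n$, and let $\ell$ be the largest multiple of $2M$ not exceeding $T/(4n)$. Then $\ell\ge T/(8n)$ and $5\ell\le2T/n\le\tau$.

If $L\le DMn/32$, Lemma 4 gives an instance with
$$\mathrm{Err}-\kappa\zeta\ge\frac{q^{2-2M}}{1024\,n}-\frac{q^{2-2M}}{2048\,n}>\epsilon.$$
Hence $L>DMn/32$. Since $\log q=O(\log(2\kappa))$, the claim follows.

**(d)** Choose an even integer $\ell$ with $4\epsilon T<\ell\le6\epsilon T$. The horizon contains $\lfloor1/(6\epsilon)\rfloor$ disjoint windows of $\ell$ steps, each starting at an even time. If fewer than $\Delta\lfloor1/(6\epsilon)\rfloor$ slots are scheduled, some window $I$ contains fewer than $\Delta$ of them.

Take the chain $0\to1\to\dots\to T$, started at $0$, in which state $T$ stays or returns to $0$ with probability $1/2$ each. Let $\phi(s)=1$ for odd $s\in I$ and $\phi(s)=0$ otherwise. Let $h=\pm\phi/2$, and define and place the rewards as in B.1. Both instances have $\zeta=0$, and all their rewards before $I$ are zero.

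By the propagation argument in B.1, agent $o$ uses the same estimates throughout $I$ in both instances. The true increments differ by $1$ at each step of $I$. One of the two instances therefore has $\mathrm{Err}\ge\ell/(4T)>\epsilon$, a contradiction. ∎

### B.3 Proof of Corollary 1

Part 1 follows from Theorems 1(a) and 2(a). For part 2, Theorem 2(a) gives $T>1/(128\epsilon^2)\ge1/\epsilon$. With $c_1<c_0$, Theorem 2(b) then forces $T>\tau/(650\epsilon)$, and Theorem 1(c) gives the upper bound. Part 3 follows from Theorems 1(a) and 2(c). ∎
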